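\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\er}{\mathfrak{e}}
\newcommand{\un}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Multipoint Exp-ParaDiag]{Multipoint Exp-ParaDiag: The Sharp Convergence--Conditioning Exponent for Linear Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To obtain a convergence factor $\eps$, the $\alpha$-circulant ParaDiag iteration uses an eigenvector matrix with condition number of about $1/\eps$. We determine how far this can be improved by coupling the initial value to arbitrary time levels with fixed scalar weights, which requires no additional shifted solves. We treat linear problems with a time-independent normal spatial operator. The convergence factor is the worst case over spectra in a sector of half-angle $\phi<\pi/2$, and it applies from the second iteration on. For at least $\log(1/\eps)$ time steps, the least possible condition number is $\eps^{-b(\phi)}$ up to powers of $\log(1/\eps)$, where
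\[
b(\phi)=\max_{0\le t\le1}\,t\,\bigl(\cos\tfrac{\pi t}{2}\bigr)^{1-2\phi/\pi}.
\]
For self-adjoint problems, the best factor at condition number $\kappa$ is therefore $\kappa^{-2.7995\ldots+o(1)}$ instead of $\kappa^{-1}$. An explicit Chebyshev coupling, diagonalized with fast Fourier transforms, already reaches the exponent $2.543\ldots$. GMRES does not improve the optimal exponent. For the Schr\"odinger case, the $\alpha$-circulant is optimal among these couplings to within a factor $1+\eps$.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Time stepping for a parabolic partial differential equation (PDE) is a serial process, and parallel-in-time methods are designed to remove this bottleneck; see \cite{GWZ} for a survey. The ParaDiag methods, which go back to \cite{MR}, decouple the $N$ time levels by diagonalizing a temporal matrix. On a uniform grid that matrix is a Jordan block. It is therefore replaced by a circulant \cite{MPW} or an $\alpha$-circulant matrix \cite{GW}, and the change is corrected by iteration. A general GMRES theory for $\alpha$-circulant preconditioners is given in \cite{LLH}. Garai and Chamakuri \cite{GC} combined this approach with exponential integrators. Their Exp-ParaDiag method has a convergence factor of at most $\alpha/(1-\alpha)$, and they choose $\alpha$ through a min--max problem \cite[Section~2.2]{GC}.

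The objective of that problem decreases as $\alpha\downarrow0$. What limits $\alpha$ is roundoff, because the eigenvector matrix has condition number $\alpha^{-(1-1/N)}$. Existing responses include adapting $\alpha$ between iterations \cite{CSF}, interpolating between solves with several values of $\alpha$ \cite{KMZ}, adding a low-rank correction \cite{KMZ,GP}, and changing the time discretization \cite{LWWZ}. The closest lower bound known to us is \cite[Proposition~4.1]{BKMS}, which matches a construction of Davies \cite{Da}. It states that, for fixed $N$, a perturbation of small norm $\delta$ of the Jordan block has eigenvector condition number at least $c_N\delta^{-(1-1/N)}$. This suggests that the $\alpha$-circulant cannot be beaten. However, a perturbation need not be small in norm to give fast convergence. It only has to be small on decaying exponentials.

Our model problem is $u_t=\mathcal Lu+g$ on $(0,T]$. We assume that the spatial discretization $\mathcal L_h$ is a time-independent normal matrix with spectrum in
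\begin{equation}\label{sector}
\Sigma_\phi=\{z\ne0:|\arg(-z)|\le\phi\}\cup\{0\},\qquad 0\le\phi\le\pi/2 .
\end{equation}
The operator $a\Delta-c$ of \cite{GC} corresponds to $\phi=0$, and the Schr\"odinger equation to $\phi=\pi/2$. The $\alpha$-circulant method couples $u(0)$ to $\alpha u(T)$. We allow any linear combination of the time levels in its place, and we study the min--max problem over all such \emph{multipoint couplings} under a constraint on the condition number.

For $\phi<\pi/2$ and $N\ge\log(1/\eps)$, we show that the least condition number compatible with a worst-case convergence factor $\eps$ is $\eps^{-b}$, up to powers of $\log(1/\eps)$, where
\begin{equation}\label{bdef}
b=b(\phi)=\frac2\pi\max_{0\le\theta\le\pi/2}\theta\cos^{\beta}\theta,\qquad \beta=1-\frac{2\phi}{\pi}.
\end{equation}
For example, $1/b(0)=2.7995\ldots$ and $1/b(\pi/4)=2.11\ldots$, and $b(\phi)\uparrow1$ as $\phi\uparrow\pi/2$. Thus the $\alpha$-circulant has a suboptimal exponent for every $\phi<\pi/2$. For $\phi=\pi/2$ we prove that it is essentially optimal. The convergence factor applies from the second iteration, and from the first if $g=0$ and the initial guess is zero. The lower bounds concern multipoint couplings with fixed weights, not arbitrary preconditioners.

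Section~\ref{s2} formulates the multipoint iteration, and Section~\ref{s3} gives an explicit coupling for $\phi=0$. Section~\ref{s4} proves the lower bounds, and Section~\ref{s5} constructs couplings with the matching exponent. Section~\ref{s6} treats GMRES, and Section~\ref{s7} evaluates the explicit bounds.

\section{Formulation and Convergence of Multipoint Exp-ParaDiag}\label{s2}
Let $N\ge2$, $\Delta t=T/N$ and $A=\exp(\Delta t\mathcal L_h)$. The exponential integrator is $\bu_n=A\bu_{n-1}+\mathbf g_n$. For weights $\w\in\mathbb C^N$, we consider the iteration
\begin{equation}\label{iter}
\begin{cases}
\bu^k_n=A\bu^k_{n-1}+\mathbf g_n,\qquad n=1,\dots,N,\\
\bu^k_0=\bu_0+\sum_{n=1}^Nw_n\,(\bu_n^k-\bu_n^{k-1}).
\end{cases}
\end{equation}
Let $\un_1,\dots,\un_N$ be the unit vectors and $C_0$ the lower shift matrix. Then \eqref{iter} is the Richardson iteration for the all-at-once system $\mathcal Q\bu=\mathbf f$ with the preconditioner $\mathcal Q_\w$, where
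\[
\mathcal Q=I-C_0\otimes A,\qquad \mathcal Q_\w=I-C_\w\otimes A,\qquad C_\w=C_0+\un_1\w^\top .
\]
The method of \cite{GC} is the case $\w=\alpha\un_N$. If $C_\w=V\diag(\lambda_n)V^{-1}$, a system $\mathcal Q_\w\mathbf s=\mathbf r$ is solved as follows:
\begin{equation}\label{steps}
\left\{
\begin{aligned}
&\text{Step-(a):}&& S_a=(V^{-1}\otimes I)\mathbf r,\\
&\text{Step-(b):}&& S_{b,n}=(I-\lambda_nA)^{-1}S_{a,n},\quad n=1,\dots,N,\\
&\text{Step-(c):}&& \mathbf s=(V\otimes I)S_b .
\end{aligned}\right.
\end{equation}
For every such $\w$, Step-(b) consists of $N$ independent solves.

Unmarked norms are Euclidean or spectral. We put
\[
F(\mu)=\sum_{n=1}^Nw_n\mu^n,\qquad q=1-F,\qquad X(\mu)=(1,\mu,\dots,\mu^{N-1})^\top .
\]
Since $(I-\mu C_0)X(\mu)=\un_1$, we have
\begin{equation}\label{comp}
(I-\mu C_\w)X(\mu)=q(\mu)\un_1,\qquad \det(I-\mu C_\w)=q(\mu).
\end{equation}
The two quantities to be compared are
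\begin{equation}\label{rhokappa}
\begin{aligned}
\rho_\phi(\w)&=\sup_{z\in\Sigma_\phi}\left|\frac{F(e^z)}{1-F(e^z)}\right|,\\
\kappa(\w)&=\inf\{\|V\|\|V^{-1}\|: V^{-1}C_\w V\text{ is diagonal}\}.
\end{aligned}
\end{equation}
Either may be infinite. We write $\er_n^k=\bu_n^k-\bu_n$ for the error.

\begin{theorem}\label{conv}
Let $\mathcal L_h$ be normal with spectrum in $\Sigma_\phi$, and let $\rho=\rho_\phi(\w)<1$. Then, for $k\ge1$,
\[
\max_n\|\er_n^k\|\le\rho^{k-1}\,\|q(A)^{-1}\|\,\|\w\|_1\max_n\|\er^0_n\|,\qquad \|q(A)^{-1}\|\le1+\rho .
\]
If all $\mathbf g_n$ and the initial guess vanish, then $\max_n\|\er_n^k\|\le\rho^k\|\bu_0\|$. No smaller factor is valid for all such $\mathcal L_h$.
\end{theorem}
\begin{proof}
For $k\ge1$, \eqref{iter} gives $\er_n^k=A^n\er_0^k$ and $q(A)\er_0^k=-\sum_nw_n\er_n^{k-1}$. Hence
\[
\er_0^k=-q(A)^{-1}F(A)\,\er_0^{k-1},\qquad k\ge2 .
\]
With zero forcing and zero initial guess, this also holds for $k=1$ if we put $\er_0^0=-\bu_0$. The bounds follow from normality, $\|A\|\le1$ and $1/q=1+F/q$. Scalar $\mathcal L_h$ show that $\rho$ is sharp.
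\end{proof}

For $0<\alpha<1$, we have $\rho_\phi(\alpha\un_N)=\alpha/(1-\alpha)$ for every $\phi$. So the $\alpha$-circulant gains nothing in the worst case from a narrow sector.

\subsection{Fast diagonalization}
Equally spaced coupling times preserve the use of the fast Fourier transform (FFT), and they give a condition number bounded independently of $N$.

\begin{lemma}\label{lift}
Let $P$ be a polynomial of degree $m$ with $P(0)=0$. Suppose that $P-1$ has simple zeros $\xi_1,\dots,\xi_m$ with $r\le|\xi_j|\le R$, where $0<r\le1\le R$. Let $N=mM$ and $F(\mu)=P(\mu^M)$. Then
\[
\kappa(\w)\le\frac Rr\cond(V_m),\qquad V_m=[\xi_j^{\,i}]_{0\le i<m,\ 1\le j\le m}.
\]
Given $V_m^{-1}$, Steps-(a) and (c) cost $\mathcal O(N(m+\log M))$ operations per spatial unknown.
\end{lemma}
\begin{proof}
Choose $\nu_j$ with $\nu_j^M=\xi_j$, and let $\omega=e^{2\pi\ii/M}$. The $N$ numbers $\nu_j\omega^l$, $0\le l<M$, are distinct zeros of $q$. By \eqref{comp}, $X(\nu_j\omega^l)$ is an eigenvector of $C_\w$ with eigenvalue $(\nu_j\omega^l)^{-1}$. Its entry of index $iM+n$, with $0\le i<m$ and $0\le n<M$, is $\xi_j^{\,i}\nu_j^n\omega^{ln}$. We may therefore take
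\[
V=(V_m\otimes I_M)\,\diag(\nu_j^n)_{j,n}\,(I_m\otimes\mathbb F_M),
\]
where $\mathbb F_M$ is the unitary Fourier matrix. Both claims follow, since $r\le|\nu_j^n|\le R$.
\end{proof}

\section{An Explicit Coupling for Self-Adjoint Problems}\label{s3}
Let $T_m$ be the Chebyshev polynomial of even degree $m\ge2$. We set $\varrho=3+2\sqrt2$ and
\begin{equation}\label{cheb}
P(\xi)=\frac{T_m(2\xi-1)-1}{T_m(3)-1}.
\end{equation}
The zeros of $P-1$ lie on an ellipse. The proof below uses the known good conditioning of Chebyshev bases at such nodes; cf.\ \cite{RO}.

\begin{theorem}\label{thmcheb}
Let $m$ be even, $N=mM$, and $F(\mu)=P(\mu^M)$ with $P$ as in \eqref{cheb}. Then $\|\w\|_1=1$ and
\[
\rho_0(\w)=\frac2{T_m(3)+1}<4\varrho^{-m},\qquad \kappa(\w)\le\sqrt{3m/2}\;2^m .
\]
If $\mathcal L_h$ is Hermitian and negative semidefinite, then also $\|q(A)^{-1}\|\le1$ and $\|(I-\lambda_nA)^{-1}\|\le2M$ for all $n$.
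\end{theorem}
\begin{proof}
All zeros of $P$ lie in $[0,1]$. Its coefficients therefore alternate in sign, and $\|\w\|_1=|P(-1)|=1$. On $[0,1]$ we have $P\le0$, which gives the bound on $q(A)^{-1}$. There $|P/(1-P)|=(1-\tau)/(T_m(3)-\tau)$, where $\tau=T_m(2\xi-1)$. The maximum is at $\tau=-1$, which gives $\rho_0(\w)$.

Let $\theta_j=2\pi j/m$ and $\omega_j=e^{\ii\theta_j}$. The zeros of $P-1$ are given by $2\xi_j-1=\frac12(\varrho\omega_j+\varrho^{-1}\omega_j^{-1})$, that is,
\[
\xi_j=\frac{1+3\cos\theta_j}2+\ii\sqrt2\sin\theta_j,\qquad|\xi_j|=\frac{3+\cos\theta_j}2\in[1,2].
\]
They are distinct points of the ellipse $|\xi|+|\xi-1|=3$. The Frobenius norm gives $\|V_m\|\le\sqrt{m/3}\,2^m$.

To bound $V_m^{-1}$, write a polynomial of degree less than $m$ as
\[
p(\xi)=\gamma_0+\sum_{k=1}^{m-1}2\gamma_k\varrho^{-k}T_k(2\xi-1).
\]
Then $p(\xi_j)=\gamma_0+\sum_{k=1}^{m-1}(\gamma_k+\varrho^{-2(m-k)}\gamma_{m-k})\omega_j^k$. By Parseval's identity,
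\[
\|(p(\xi_j))_j\|\ge\sqrt m\,(1-\varrho^{-2})\|\gamma\| .
\]
The unit circle lies inside or on the ellipse, so $|p|\le\sqrt m\,(1+\varrho^{-2})\|\gamma\|$ on it. This also bounds the norm of the monomial coefficient vector of $p$. Hence $\|V_m^{-1}\|\le(1+\varrho^{-2})/(1-\varrho^{-2})=3/\sqrt8$. Lemma~\ref{lift} with $r=1$ and $R=2$ gives the bound on $\kappa(\w)$.

Finally, the ellipse has distance $1$ from $[0,1]$. If $t\in[0,1]$ and $\lambda_n^M=1/\xi_j$, then $|\lambda_nt|\le1$ and
\[
M|1-\lambda_nt|\ge|1-(\lambda_nt)^M|=|\xi_j-t^M|/|\xi_j|\ge1/2 .\qedhere
\]
\end{proof}

This family achieves the factor $\kappa^{-\log_2\varrho+o(1)}$ at condition number at most $\kappa$, and $\log_2\varrho=2.543\ldots$.

\section{Lower Bounds for the Condition Number}\label{s4}

\subsection{The oscillatory case}
We first show that the restriction on the spectrum is necessary for any gain. As in \cite[Proposition~4.1]{BKMS}, the argument uses a high power of the matrix.

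\begin{theorem}\label{osc}
Let $0<\eps<1$. If $|F/q|\le\eps$ on the unit circle, and in particular if $\rho_{\pi/2}(\w)\le\eps$, then $\kappa(\w)\ge\eps^{-(1-1/N)}$. The $\alpha$-circulant with $\alpha=\eps/(1+\eps)$ attains this bound to within a factor $1+\eps$.
\end{theorem}
\begin{proof}
Put $G=((1-\eps^2)F+\eps^2)/\eps$. The inequality $|F|\le\eps|1-F|$ is equivalent to $|G|\le1$. By the maximum principle, $|G(\mu)|\le\max(1,|\mu|^N)$ for all $\mu$. At a zero of $q$ we have $G=1/\eps$. So, by \eqref{comp}, all eigenvalues of $C_\w$ have modulus at most $\eps^{1/N}$. Since $\un_N^\top C_\w^{N-1}=\un_1^\top$,
\[
1\le\|C_\w^{N-1}\|\le\kappa(\w)\,\eps^{(N-1)/N}.
\]
The scaled Fourier matrix gives $\kappa(\alpha\un_N)\le\alpha^{-(1-1/N)}$, which proves the last claim.
\end{proof}

\begin{remark}\label{first}
A better exponent requires the loss of one iteration in Theorem~\ref{conv} for general initial guesses. For $A=1$, the first iteration can multiply the maximal error by $\|\w\|_1/|q(1)|$. If this is at most $\eps<1/3$, then $\|\w\|_1\le\eps/(1-\eps)$. Hence $\rho_{\pi/2}(\w)\le\eps/(1-2\eps)$, and Theorem~\ref{osc} applies.
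\end{remark}

\subsection{An extremal function}
Until the end of Section~\ref{s5}, we fix $0\le\phi<\pi/2$ and write $z=x+\ii y$. The letter $K$ denotes positive constants that depend only on $\phi$ and may change between occurrences.

Both the lower bound and the construction rest on one function. Majorants in slit domains are a classical tool for entire functions of exponential type; see, for instance, \cite{Ko,EY}. Here we must also impose smallness on a sector. Put $c_0=2/(\pi\beta)$ and, for $\re s>0$,
\[
\Phi(s)=c_0\,s\,(1+s^{-2})^{-\beta/2},\qquad \Psi(s)=c_0s-\frac2\pi\arctan\frac1s ,
\]
with principal branches.

As $t$ increases from $0$ to $1$, the boundary value $\Phi(\ii t)$ runs from $0$ to $\infty$ along the ray $\arg z=\pi-\phi$. For $t>1$ it equals $\ii c_0t(1-t^{-2})^{-\beta/2}$. This descends from $\ii\infty$ to a point $\ii y_0$, reached at $t=\sqrt{1+\beta}$, and then returns to $\ii\infty$. The values for $t<0$ are the conjugates. The bounded harmonic function $\arg\Phi$ thus satisfies $|\arg\Phi|<\pi-\phi$. The argument principle, applied to $1/(1+\sqrt\Phi)$, shows that $\Phi$ maps the right half-plane conformally onto
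\[
\Omega=\mathbb C\setminus\bigl(\Sigma_\phi\cup\{\ii y:|y|\ge y_0\}\bigr).
\]

We define $W=\re\Psi\circ\Phi^{-1}$ in $\Omega$, $W=-1$ on $\Sigma_\phi$, and $W=0$ on the two slits. We also put
\[
v(z)=\max(x,0)-W(z).
\]
The two components of $\{x<0\}\setminus\Sigma_\phi$ are called the \emph{wedges}. For $z\ne0$, let $a(z)=0$ if $x\ge0$, let $a(z)=c_0(|\arg z|-\pi/2)$ in the wedges, and let $a(z)=1$ on $\Sigma_\phi$. Finally, $\mathcal Jh(y)=h_x(0^+,y)-h_x(0^-,y)$ denotes the jump of the normal derivative of a function $h$ across the imaginary axis.

\begin{lemma}\label{W}
The function $W$ is continuous on $\mathbb C$, satisfies $W(\bar z)=W(z)$, and has the following properties.
\begin{enumerate}
\item[(a)] We have $0\le v\le1$ everywhere and $v(z)\le K/|z|$ for $x>0$. Moreover, $v(z)-a(z)\to0$ as $z\to\infty$.
\item[(b)] We have $W(b)=0$, $W(x)\le x-b$ for $0\le x\le b$, and $v(z)\le b$ for $x\ge b$. Moreover, $1+W(x)\le K\sqrt x$ for $0\le x\le1$.
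\item[(c)] The gradient of $v$ extends continuously from either side to the imaginary axis without the origin. The jump $d=\mathcal Jv$ satisfies
\[
d(y)\le\min\Bigl\{1,\ \frac K{|y|},\ \frac{c_0}{|y|}+\frac K{y^2}\Bigr\},\qquad y\ne0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\frac2\pi\re\arctan(1/s)$ is the harmonic measure of $[-\ii,\ii]$ in the right half-plane. Hence $\re\Psi(\ii t)$ equals $-1$ for $|t|<1$ and $0$ for $|t|>1$, which gives continuity. The symmetry is clear. Differentiation gives
\[
\frac{\Phi'}{\Phi}=\frac{1+\beta+s^2}{s(1+s^2)},\qquad\Psi'=c_0\frac{1+\beta+s^2}{1+s^2}.
\]
Therefore
\begin{equation}\label{grad}
W_x-\ii W_y=(1+s^{-2})^{\beta/2}\qquad\text{at }z=\Phi(s).
\end{equation}
In particular, $W_y>0$ in the upper half of $\Omega$, and $W_x\ge1$ on the positive real axis.

(a) The set $\Omega\cap\{|z|>y_0\}$ has three components. As $z\to\infty$ in the one with $x>0$, we have $s\to\infty$ and $v=\re(\Phi-\Psi)=\mathcal O(1/|z|)$. As $z\to\infty$ in the wedges, we have $s\to\pm\ii$, and $v$ stays bounded. Since $W_y>0$, the values of $v$ on the imaginary axis lie in $[0,1]$. The maximum principle in the right half-plane and in the wedges gives $0\le v\le1$. In each wedge, $v-a$ is bounded and harmonic, and it vanishes on the boundary outside a bounded set. So it tends to zero at infinity.

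(b) The maximizer $\theta$ in \eqref{bdef} satisfies $\cot\theta=\beta\theta$. At $s=\cot\theta$ we obtain $\Psi=0$ and $\Phi=\frac2\pi\theta\cos^\beta\theta=b$. Thus $W(b)=0$. Since $W_x\ge1$ on the positive axis, $W(x)\le x-b$ on $[0,b]$. For $x\ge b$, the two monotonicity properties give $v(z)\le v(x)\le v(b)=b$. For $0<x=\Phi(s)\le1$, we have
\[
1+W(x)=c_0s+\tfrac2\pi\arctan s\le Kx^{1/(1+\beta)}\le K\sqrt x .
\]

(c) The continuity follows from \eqref{grad}. For $0<|y|\le y_0$ we have $d=1$. For $y>y_0$, let $1<t_-<t_+$ be the solutions of $\Phi(\ii t)=\ii y$. They correspond to the left and the right side of the slit, respectively. By \eqref{grad},
\[
d(y)=1-(1-t_+^{-2})^{\beta/2}+(1-t_-^{-2})^{\beta/2}\le1 .
\]
We also have $(1-t_\pm^{-2})^{\beta/2}=c_0t_\pm/y$. As $y\to\infty$, this gives $t_+\sim y/c_0$ and $t_-=1+\mathcal O(y^{-2/\beta})$. Hence $d(y)=c_0/y+\mathcal O(y^{-2})$. The stated bounds follow, as $d$ is even.
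\end{proof}

\subsection{The sectorial case}
The idea of the next proof is as follows. Unless $F$ is large on the unit circle, its smallness on $e^{\Sigma_\phi}$ persists up to a point $\mu_1>1$ at which $X(\mu_1)$ is large. Either alternative forces ill-conditioning.

\begin{theorem}\label{lower}
Let $0\le\phi<\pi/2$. There is $\eps_0(\phi)>0$ such that the following holds for $0<\eps\le\eps_0$ and $L=\log(1/\eps)$. For every $N\ge2$ and every $\w\in\mathbb C^N$ with $\rho_\phi(\w)\le\eps$,
\[
\kappa(\w)\ge\tfrac12L^{-6}\,\eps^{-b(1-1/N)} .
\]
\end{theorem}
\begin{proof}
We may assume that $\kappa=\kappa(\w)$ is finite. Put $f(z)=F(e^{z/N})$. Then $|f|\le\eps/(1-\eps)\le2\eps$ on $\Sigma_\phi$. Define
\[
H=\max\Bigl\{1,\ \sup_{y\in\mathbb R}\frac{|f(\ii y)|}{1+|y|}\Bigr\},\qquad\ell=\log\frac H{2\eps}\ge L-\log2 .
\]
By the choice of $\eps_0$, we may assume that $\ell$ is large.

\emph{Step 1: a majorant.} In the dilated domain $\ell\Omega$, the function
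\[
\log|f(z)|-\log H-2\log|1+\sqrt z|-\ell W(z/\ell)
\]
is subharmonic. It is bounded above, since $|f(z)|\le\|\w\|_1e^{\max(x,0)}$ and $v\le1$. Since $|1+\sqrt z|^2\ge1+|z|$, its upper limits on the slits and on $\partial\Sigma_\phi$ are nonpositive. The Phragm\'en--Lindel\"of principle gives
\begin{equation}\label{major}
|f(z)|\le H\,|1+\sqrt z|^2e^{\ell W(z/\ell)},\qquad z\in\ell\Omega .
\end{equation}

\emph{Step 2: a disc without zeros of $q$.} The function $H(2+\sqrt x)^2e^{\ell W(x/\ell)}$ equals $8\eps$ at $x=0$ and exceeds $1$ at $x=b\ell$. So there is $x_1\in(0,b\ell)$ with
\begin{equation}\label{x1}
H(2+\sqrt{x_1})^2e^{\ell W(x_1/\ell)}=e^{-4}.
\end{equation}
If $x_1<1/\ell$, Lemma~\ref{W}(b) would bound the left side by $18e^K\eps<e^{-4}$. Hence $x_1\ge1/\ell$. The same lemma gives $\ell W(x_1/\ell)\le x_1-b\ell$, so \eqref{x1} implies
\begin{equation}\label{far}
\log H+x_1\ge b\ell-2\log\ell .
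\end{equation}

The function $h(z)=\ell v(z/\ell)$ is harmonic in the right half-plane, with values in $[0,\ell]$. Let $|z-x_1|\le\ell^{-2}$. Harnack's inequality in the disc of radius $x_1$ about $x_1$ gives
\[
h(z)\ge\Bigl(1-\frac{2}{\ell^2x_1}\Bigr)h(x_1)\ge h(x_1)-2 .
\]
Thus $\ell W(z/\ell)\le\ell W(x_1/\ell)+3$. By \eqref{major} and \eqref{x1}, $|f(z)|\le e^{-1}$. With $\mu_1=e^{x_1/N}$, we conclude that
\begin{equation}\label{free}
|q(\mu_1)|\le2,\qquad q(\mu)\ne0\quad\text{for }|\mu-\mu_1|\le\frac{\mu_1}{2N\ell^2}.
\end{equation}

\emph{Step 3: comparison with the unit circle.} Let $\mu_2=e^{\ii y/N}$. By \eqref{comp},
\begin{equation}\label{twopoint}
q(\mu_2)X(\mu_1)=q(\mu_1)\,(I-\mu_1C_\w)^{-1}(I-\mu_2C_\w)\,X(\mu_2).
\end{equation}
Each eigenvalue of the matrix on the right equals $1$ or $(\mu-\mu_2)/(\mu-\mu_1)$, where $q(\mu)=0$. Also $|\mu_1-\mu_2|\le\mu_1(x_1+|y|)/N$. By \eqref{free}, the matrix therefore has norm at most
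\[
\kappa\,\bigl(1+2\ell^2(x_1+|y|)\bigr)\le3\kappa\ell^3(1+|y|).
\]
Moreover, $\|X(\mu_2)\|^2=N$ and
\[
\frac{\|X(\mu_1)\|^2}N\ge e^{2x_1(1-1/N)}\int_0^1e^{-2x_1t}\,dt\ge\frac{e^{2x_1(1-1/N)}}{1+2x_1}.
\]
So \eqref{twopoint} gives
\[
|1-f(\ii y)|\le D(1+|y|),\qquad D=11\,\ell^{7/2}\kappa\,e^{-x_1(1-1/N)} .
\]
Taking $y=0$ shows that $D\ge1/2$, and hence $H\le3D$. Together with \eqref{far} and $H\ge1$, this yields
\[
\log\kappa\ge\log H+\Bigl(1-\frac1N\Bigr)x_1-4\log\ell\ge\Bigl(1-\frac1N\Bigr)b\ell-6\log\ell .
\]
The right side increases for $\ell\ge12/b$. Inserting $\ell\ge L-\log2$ completes the proof.
\end{proof}

\section{Couplings with the Optimal Exponent}\label{s5}
We now transfer $W$ to the $\mu$-plane and approximate it by the logarithm of a polynomial. Standard facts from potential theory can be found in \cite{Ra}.

Let $\zeta(\mu)=(\mu-1)/(\mu+1)$, and let $E$ be the closure of $\zeta^{-1}(\Sigma_\phi)$. This is a convex lens in the closed unit disc, bounded by two circular arcs from $-1$ to $1$. For $\phi=0$ it is the segment $[-1,1]$. It contains $0$. It also contains $e^{\Sigma_\phi}$, because
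\[
\zeta(e^z)=\frac{\sinh x+\ii\sin y}{\cosh x+\cos y},\qquad|\sin y|\le|y|,\qquad|\sinh x|\ge|x| .
\]

\begin{lemma}\label{pot}
For every sufficiently small $\eta>0$, there is a continuous function
\[
U(\mu)=U_\infty+\int\log|\mu-\xi|\,d\sigma(\xi),
\]
where $\sigma$ is a conjugation-invariant probability measure on $\{|\xi|=1\}\cup\partial E$, such that
\begin{enumerate}
\item[(a)] $U(\mu)\le\log^+|\mu|$ and $U(\mu)\le-\eta+2\dist(\mu,E)^{1/2}$ for all $\mu$;
\item[(b)] $U(\mu)\ge\log(|\mu|/R_0)$ for $|\mu|\ge R_0:=\exp(b\eta+K\eta^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0<c<\min(1,1/y_0)$, define
\[
v_c(z)=v(z/c)+v(1/(cz))-a(z).
\]
Since $a(z)=a(1/z)=a(1/(cz))$, we have $v_c(1/z)=v_c(z)$. By Lemma~\ref{W}(a), $v_c$ extends continuously to the Riemann sphere, with value $1$ at $0$ and $\infty$. It equals $1$ on $\Sigma_\phi$, and it is harmonic in the wedges and in the right half-plane. On the imaginary axis, its first term vanishes for $|y|\ge1$ and its second for $|y|\le1$. The maximum principle therefore gives $0\le v_c\le1$.

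We have $\mathcal Ja=c_0/|y|$. By Lemma~\ref{W}(c),
\[
\mathcal Jv_c(y)=\frac{d(y/c)}c+\frac{d(1/(cy))}{cy^2}-\frac{c_0}{|y|}\le\frac{d(y/c)}c+Kc .
\]
For $0<|y|\le1$, the first two bounds on $d$ then give
\begin{equation}\label{jump}
(1+y^2)\,\mathcal Jv_c(y)\le\frac1c+K_1
\end{equation}
with a constant $K_1=K_1(\phi)$. The left side is invariant under $y\mapsto-1/y$, so \eqref{jump} holds for all $y\ne0$. Given $\eta$, we choose $c$ so that $\eta=2c/(1+K_1c)$, and we set
\[
U(\mu)=\log^+|\mu|-\eta\,v_c(\zeta(\mu)).
\]

We claim that $U$ is subharmonic. In the open unit disc it is harmonic off $E$ and equals its minimum $-\eta$ on $E$, so it is subharmonic there. Outside the closed disc it is harmonic. In the variable $z=\zeta(\mu)$, the function $\log^+|\mu|$ has jump $2/(1+y^2)$. By \eqref{jump}, the jump of $U$ is nonnegative. Green's formula then shows that $U$ is subharmonic across the unit circle away from $\pm1$. These two points are removable because $U$ is continuous. Since $U-\log|\mu|$ has a finite limit $U_\infty$ at infinity, the Riesz theorem gives the stated representation.

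The first bound in (a) follows from $v_c\ge0$. For the second, note that every point of $E$ is an endpoint of a segment of length one in $E$. On this segment $U+\eta=0$. So $U+\eta$ is bounded above by the Green function of the complement of the segment, with pole at infinity. At distance $\delta$ from the endpoint, that function is at most $\operatorname{arccosh}(1+2\delta)\le2\sqrt\delta$.

For (b), let $\log|\mu|\ge2bc+c^2$ and $z=\zeta(\mu)$. Since $U$ is even, we may assume $|z|\le1$. For small $c$,
\[
\re z=\frac{|\mu|^2-1}{|\mu+1|^2}\ge\tanh\bigl(\tfrac12\log|\mu|\bigr)\ge bc .
\]
Lemma~\ref{W}(a,b) gives $v_c(z)\le b+Kc$. Hence $U(\mu)\ge\log|\mu|-b\eta-Kc\eta$. As $2c=\eta+\mathcal O(\eta^2)$, (b) follows.
\end{proof}

\begin{theorem}\label{upper}
Let $0\le\phi<\pi/2$. There is $\eps_0(\phi)>0$ such that the following holds for $0<\eps\le\eps_0$ and $L=\log(1/\eps)$. For every even $m\ge L^2$ and every multiple $N$ of $m$, there is $\w\in\mathbb R^N$, supported on the multiples of $N/m$, with
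\[
\rho_\phi(\w)\le\eps,\qquad\kappa(\w)\le m^{104}\,\eps^{-b}.
\]
\end{theorem}
\begin{proof}
Put $B=m^{25}$, $\delta=m^{-2}$ and $\eta=(L+\log(4B))/m$. Then $\eta\le Km^{-1/2}$, so Lemma~\ref{pot} applies if $\eps_0$ is small.

\emph{Step 1: discretization of $\sigma$.} We use the usual subdivision into pieces of equal mass; cf.\ \cite{ST}. Let $\sigma^+$ be the image of $\sigma$ under the map that reflects the lower half-plane onto the upper one. It is a probability measure on the closed curve formed by the upper unit semicircle and the upper arc of $\partial E$. It has no atoms, since $U$ is finite. Cut the curve into $m/2$ consecutive arcs of mass $2/m$, and choose a point $\tau_j$ in each. Define the real polynomial
\[
p(\mu)=e^{mU_\infty}\prod_{j=1}^{m/2}(\mu-\tau_j)(\mu-\bar\tau_j).
\]

Fix $\mu$ with $|\mu|\le2$, and put
\[
\chi(\xi)=\log\max(|\mu-\xi|,\delta)+\log\max(|\mu-\bar\xi|,\delta).
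\]
Then $\frac12\int\chi\,d\sigma^++U_\infty$ is the mean $U_\delta(\mu)$ of $U$ over the circle of radius $\delta$ about $\mu$. The distance from a fixed point has at most two monotone pieces along a circle or a line. So the total variation of $\chi$ along our curve is at most $8\log(3/\delta)\le24\log m$. Comparing $\chi(\tau_j)$ with the average of $\chi$ over the $j$th arc, we get
\[
\Bigl|mU_\infty+\sum_j\chi(\tau_j)-mU_\delta(\mu)\Bigr|\le24\log m .
\]
We always have $\log|p(\mu)|\le mU_\infty+\sum_j\chi(\tau_j)$. If $|\mu|>1+\delta$, then equality holds and $U_\delta(\mu)=U(\mu)$.

Set $R=(4B)^{1/m}R_0$. Then $1+\delta<R\le2$ for large $m$. Lemma~\ref{pot} now gives
\begin{equation}\label{pbounds}
\begin{aligned}
&|p|\le Be^{-m\eta}=\eps/4&&\text{on }E,\\
&|p|\le B&&\text{for }|\mu|\le1,\\
&|p|\ge4&&\text{for }|\mu|=R .
\end{aligned}
\end{equation}
Since $m\eta^2\le K$ and $b\le1$, we also have
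\begin{equation}\label{Rm}
R^m=4B\,e^{bm\eta+Km\eta^2}\le KB^2\eps^{-b}.
\end{equation}

\emph{Step 2: choice of a regular value.} All zeros of $p$ lie in the closed unit disc, and $|p(0)|\le\eps/4$. By Rouch\'e's theorem, for $|t|<3$ all solutions of $p(\mu)-p(0)=t$ lie in $|\mu|<R$. The polynomial $p-p(0)$ has at most $m-1$ critical values. So some real $t\in[1,2]$ has distance at least $1/(2m)$ from all of them. The $m$ inverse branches are analytic in the disc of that radius about $t$, and they are bounded by $2$. By Cauchy's estimate, their derivatives at $t$ have modulus at most $4m$.

Put $P=(p-p(0))/t$. Then $P(0)=0$, $|P|\le\eps/2$ on $E$, and $1+|P|\le2B$ on the closed unit disc. The zeros $\xi_j$ of $P-1$ are simple and satisfy
\[
|P'(\xi_j)|\ge\frac1{8m},\qquad\frac1{2B}\le|\xi_j|\le R .
\]
The lower bound on $|\xi_j|$ is the Schwarz lemma. Let $F(\mu)=P(\mu^M)$ with $M=N/m$. Since $e^{Mz}\in E$ for $z\in\Sigma_\phi$, we obtain $\rho_\phi(\w)\le\eps$.

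\emph{Step 3: the condition number.} Clearly $\|V_m\|\le mR^{m-1}$. The $j$th row of $V_m^{-1}$ is the coefficient vector of
\[
\frac{P(\xi)-1}{(\xi-\xi_j)P'(\xi_j)} .
\]
Write $P-1=\sum_k\gamma_k\xi^k$, so that $\|\gamma\|\le2B$. The coefficient of $\xi^i$ in $(P-1)/(\xi-\xi_j)$ is
\[
\sum_{k>i}\gamma_k\xi_j^{k-i-1}=-\sum_{k\le i}\gamma_k\xi_j^{k-i-1}.
\]
In at least one of these sums, all powers have modulus at most one. So the coefficient has modulus at most $2B\sqrt m$. The Frobenius norm gives $\|V_m^{-1}\|\le16Bm^{5/2}$. By Lemma~\ref{lift} and \eqref{Rm},
\[
\kappa(\w)\le32B^2m^{7/2}R^m\le Km^{103.5}\eps^{-b}\le m^{104}\eps^{-b}
\]
if $\eps_0$ is small enough.
\end{proof}

We now combine the two bounds.

\begin{corollary}\label{main}
Let $0\le\phi<\pi/2$ and $L=\log(1/\eps)$. Let $\kappa_*(\eps)$ be the infimum of $\kappa(\w)$ over all $N\ge L$ and all $\w\in\mathbb C^N$ with $\rho_\phi(\w)\le\eps$. For all sufficiently small $\eps$,
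\[
L^{-7}\,\eps^{-b(\phi)}\le\kappa_*(\eps)\le L^{209}\,\eps^{-b(\phi)} .
\]
The upper bound is achieved by real weights for arbitrarily large $N$.
\end{corollary}
\begin{proof}
In Theorem~\ref{lower}, use $\eps^{b/N}\ge e^{-1}$. In Theorem~\ref{upper}, take the least even $m\ge L^2$.
\end{proof}

\begin{remark}
For $z\in\Sigma_\phi$, the lens $E$ contains $(1+z/2)/(1-z/2)$. By convexity, it also contains $1/(1-z)=\frac12\bigl(1+\frac{1+z}{1-z}\bigr)$. Hence, for $N=m$, the weights of Theorem~\ref{upper} give the same bounds when $A$ comes from the trapezoidal rule or from backward Euler.
\end{remark}

\section{Analysis in the GMRES Setting}\label{s6}
GMRES improves the worst-case factor by at most a constant. It therefore leaves the exponent in Corollary~\ref{main} unchanged. The proof is the standard capacity argument for Krylov methods.

\begin{theorem}\label{gmres}
Let $0\le\phi\le\pi/2$, $0<\rho=\rho_\phi(\w)\le1/2$ and $k\ge1$. There are a diagonal $\mathcal L_h$ with spectrum in $\Sigma_\phi$ and a vector $\bu_0\ne0$ with the following property. For zero forcing and zero initial guess, the GMRES residuals for $\mathcal Q_\w^{-1}\mathcal Q\bu=\mathcal Q_\w^{-1}\mathbf f$ satisfy $\|\mathbf r^k\|\ge(\rho/13)^k\|\mathbf r^0\|$.
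\end{theorem}
\begin{proof}
Let $S$ be the closure of $q(e^{\Sigma_\phi})$. It is a continuum in $\{2/3\le|\tau|\le2\}$. It contains $q(0)=1$ and a point at distance at least $\rho/(1+\rho)$ from $1$. The capacity of a continuum is at least a quarter of its diameter, so $\operatorname{cap}S\ge\rho/6$.

Let $\nu$ be the equilibrium measure of $S$. By Frostman's theorem, $\int\log|\tau-\tau_0|\,d\nu(\tau)\ge\log\operatorname{cap}S$ for every $\tau_0$. If $\deg p\le k$ and $p(0)=1$, then $\tau^kp(1/\tau)$ is monic of degree $k$. Jensen's inequality therefore gives
\[
\int|p(1/\tau)|^2d\nu(\tau)\ge(\rho/12)^{2k}.
\]
The minimum over $p$ depends continuously on the moment matrix, which is positive definite. Hence some probability measure on finitely many points $q(e^{z_j})$, with $z_j\in\Sigma_\phi$, satisfies the same inequality with $13$ in place of $12$.

Take $\Delta t\mathcal L_h=\diag(z_j)$. By \eqref{comp}, $\mathcal Q_\w^{-1}\mathcal Q$ maps a trajectory $(A^n\mathbf v)_{n=1}^N$ to $(A^nq(A)^{-1}\mathbf v)_{n=1}^N$, and $\mathbf r^0=(A^nq(A)^{-1}\bu_0)_{n=1}^N$. Thus $\mathbf r^0$ is a sum of orthogonal eigenvectors with eigenvalues $1/q(e^{z_j})$. We choose $\bu_0$ so that their squared norms are the masses of the discrete measure.
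\end{proof}

\section{Numerical Illustration}\label{s7}
The figures in this section are evaluations of the formulas in Theorem~\ref{thmcheb}, not results of floating-point experiments. For $m=4$, the coupling \eqref{cheb} replaces $\alpha u(T)$ by
\[
\tfrac1{18}\bigl(-u(T/4)+5u(T/2)-8u(3T/4)+4u(T)\bigr),
\]
and its convergence factor is $1/289$. Table~\ref{tab} lists further values.

\begin{table}[ht]
\centering
\caption{Upper bounds for the Chebyshev coupling, valid for every multiple $N$ of $m$. The last column is the approximate condition number, as $N\to\infty$, of the $\alpha$-circulant with the same factor.}\label{tab}
\begin{tabular}{cccc}
\toprule
$m$ & $\rho_0(\w)$ & $\kappa(\w)$ & $\alpha$-circulant\\
\midrule
4 & $3.5\times10^{-3}$ & $40$ & $290$\\
8 & $3.1\times10^{-6}$ & $887$ & $3.3\times10^{5}$\\
10 & $8.9\times10^{-8}$ & $3966$ & $1.1\times10^{7}$\\
16 & $2.3\times10^{-12}$ & $3.3\times10^{5}$ & $4.4\times10^{11}$\\
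\bottomrule
\end{tabular}
\end{table}

The parameter selected in \cite{GC} is $\alpha=1/5120$, with worst-case factor $1/5119$. If $N\ge40$ is a multiple of $10$, the ten-point coupling has a smaller condition number, and its worst-case factor is more than $2200$ times smaller. For an unforced self-adjoint problem with zero initial guess, one iteration with $m=16$ leaves an error of at most $2.3\times10^{-12}\|\bu_0\|$ in exact arithmetic. This holds for every diffusion coefficient, spatial mesh and time window.

\section{Conclusion}
Among multipoint couplings, the reciprocal relation between convergence factor and condition number is forced for oscillatory problems, but not for parabolic ones. For normal operators with spectrum in a sector of half-angle $\phi<\pi/2$, and with sufficiently many time steps, the optimal relation is $\kappa=\eps^{-b(\phi)}$ up to logarithmic factors.

We have not optimized the logarithmic factors, and Theorem~\ref{upper} is an asymptotic statement. At moderate accuracy, the explicit coupling of Section~\ref{s3} is the natural choice for self-adjoint problems. Two questions remain open: the exact power of the logarithm, and a full floating-point error analysis of \eqref{steps} for these couplings.

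\begin{thebibliography}{99}

\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava, \emph{Gaussian regularization of the pseudospectrum and Davies' conjecture}, arXiv:1906.11819.

\bibitem{CSF} G. \v{C}aklovi\'c, R. Speck, and M. Frank, \emph{A parallel-in-time collocation method using diagonalization: theory and implementation for linear problems}, arXiv:2103.12571.

\bibitem{Da} E. B. Davies, \emph{Approximate diagonalization}, SIAM J. Matrix Anal. Appl., 29 (2007), pp.~1051--1064.

\bibitem{EY} A. Eremenko and P. Yuditskii, \emph{An extremal problem for a class of entire functions of exponential type}, arXiv:0807.2054.

\bibitem{GP} M. J. Gander and D. Palitta, \emph{A new ParaDiag time-parallel time integration method}, arXiv:2304.12597.

\bibitem{GW} M. J. Gander and S.-L. Wu, \emph{Convergence analysis of a periodic-like waveform relaxation method for initial-value problems via the diagonalization technique}, Numer. Math., 143 (2019), pp.~489--527.

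\bibitem{GWZ} M. J. Gander, S.-L. Wu, and T. Zhou, \emph{Time parallelization for hyperbolic and parabolic problems}, arXiv:2503.13526.

\bibitem{GC} G. Garai and N. Chamakuri, \emph{Exp-ParaDiag: Time-parallel exponential integrators for parabolic PDEs}, J. Comput. Appl. Math., 490 (2026), 117985; arXiv:2603.04350.

\bibitem{Ko} P. Koosis, \emph{Harmonic estimation in certain slit regions and a theorem of Beurling and Malliavin}, Acta Math., 142 (1979), pp.~275--304.

\bibitem{KMZ} D. Kressner, S. Massei, and J. Zhu, \emph{Improved ParaDiag via low-rank updates and interpolation}, arXiv:2204.03073.

\bibitem{LLH} X.-L. Lin, C. Li, and S. Y. Hon, \emph{On the GMRES convergence theory of block $\alpha$-circulant preconditioners for ParaDiag solvers with applications to evolutionary PDEs}, arXiv:2612.23872.

\bibitem{LWWZ} J. Liu, X.-S. Wang, S.-L. Wu, and T. Zhou, \emph{A well-conditioned direct PinT algorithm for first- and second-order evolutionary equations}, arXiv:2108.01716.

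\bibitem{MR} Y. Maday and E. M. R{\o}nquist, \emph{Parallelization in time through tensor-product space-time solvers}, C. R. Math. Acad. Sci. Paris, 346 (2008), pp.~113--118.

\bibitem{MPW} E. McDonald, J. Pestana, and A. Wathen, \emph{Preconditioning and iterative solution of all-at-once systems for evolutionary partial differential equations}, SIAM J. Sci. Comput., 40 (2018), pp.~A1012--A1033.

\bibitem{Ra} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{RO} L. Reichel and G. Opfer, \emph{Chebyshev--Vandermonde systems}, Math. Comp., 57 (1991), pp.~703--721.

\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\end{thebibliography}

\end{document}
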